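# Recovering a mapping from its minimal variable $K$-convexification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimal variable $K$-convexification $K_F$ assigns to a vector mapping $F$ a smallest field of cones with respect to which it is convex. We ask whether $K_F$ determines $F$. On a compact interval, suppose that $F$ has a square integrable derivative, that its cones are pointed, and that $F$ is not essentially scalar. We prove that the only $K_F$-convex mappings with square integrable derivative are the nonnegative multiples of $F$ plus affine mappings. The exponent two cannot be lowered. In several variables uniqueness fails in general, but $K_F$ determines a generic $C^2$ mapping with zero boundary values and a strongly convex scalarization, up to a factor, among all $C^1$ mappings with zero boundary values. Finally, for continuous fields of proper cones in an open half-plane over an interval, a spectral criterion identifies those of the form $K_F$ with $F\in W^{1,2}$ and strictly convex first component.

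**KEYWORDS** Variable ordering structure; $K$-convexity; minimal variable $K$-convexification; rigidity; contact set

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C29; 26B25; 52A41

## 1. Introduction

This paper deals with an inverse problem for $K$-convex mappings. Given a convex set $C\subset\mathbb R^n$ and closed convex cones $K(y)\subset\mathbb R^m$, $y\in C$, one calls $F\colon C\to\mathbb R^m$ *$K$-convex* if

$$\lambda F(x)+(1-\lambda)F(z)-F(y)\in K(y),\qquad y=\lambda x+(1-\lambda)z, \tag{1}$$

whenever $x,z\in C$ and $\lambda\in[0,1]$. The notion comes from vector optimization with variable ordering structures [1,2]. For continuously differentiable $F$, Bouza Allende, Hernández Escobar and Rückmann [3] introduced the *minimal variable $K$-convexification* and showed that it is given by

$$K_F(y)=\operatorname{cl}\operatorname{coneco}\widehat F(C,y),\qquad \widehat F(x,y)=F(x)-F(y)-DF(y)(x-y). \tag{2}$$

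These cones do not change if $F$ is multiplied by a positive number or if an affine mapping is added. Is anything else lost in passing from $F$ to $K_F$?

One would expect much to be lost. For $m=1$, all nonaffine convex functions have the same cones, and a constant proper cone admits an infinite-dimensional family of convex mappings. Consider, however, $F(t)=(t^2,t^3)$ on $[0,1]$. Here $K_F(t)$ is generated by $(1,2t)$ and $(1,2t+1)$, and contains $F''(t)$ in its interior for $0<t<1$. We will see that, nevertheless, every continuously differentiable $K_F$-convex mapping is a multiple of $F$ plus an affine mapping.

Our answer has three parts.

- On an interval, this rigidity holds within $W^{1,2}$ for every non-scalar $F$ with pointed cones. Without pointedness, one still recovers the convex hull of the graph (Theorem 3.1). Uniqueness fails in $W^{1,r}$ for every $r<2$.
- In any dimension, consider $C^1$ mappings that vanish on the boundary and whose cones lie in a fixed proper cone. Then $K_F$ determines $F$ up to a factor, provided that a certain quotient of two scalarizations has a unique maximizer (Theorem 4.1). This proviso is generic (Corollary 4.1).
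- For $n=1$, $m=2$ and proper cones with continuous finite edge slopes, the bottom of the spectrum of an explicit operator decides whether nonaffine $K$-convex mappings exist in $W^{1,2}$. It also yields a description of the fields $K_F$ with $F_1$ strictly convex (Theorems 5.1 and 5.2).

The closest earlier results go from the mapping to the cones. They include the formulas for $K_F$ in [3], the constructions in [4], and the study of the smallest constant cone in [5]. We know of no work on the converse. By duality, our problem is to recover a linear family of obstacles from their contact sets. Lewy [6] reconstructed a single obstacle from the contact sets of its vertical translates; see [7] for a recent inverse obstacle problem with boundary measurements. In our case every member of the family is unknown, and in Theorem 3.1 only inclusions of contact sets are given.

Two ideas are adapted from elsewhere. The orthogonality in Lemma 3.1 is familiar from the work of Mignot and Haraux on derivatives of projections [8,9]. The splitting in Lemma 3.2 and the iteration in Lemma 5.2 are modelled on Beurling–Deny and Perron–Frobenius arguments for ground states [10, Section XIII.12].

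Section 2 relates $K_F$ to concave majorants. Sections 3 and 4 treat one and several variables, respectively. Section 5 is devoted to planar cones, and Section 6 lists what remains open.

## 2. Notations and preliminary results

Below, $C\subset\mathbb R^n$ is compact and convex with nonempty interior, and $F,G\colon C\to\mathbb R^m$ are continuous. We put $f_l=\langle l,F\rangle$ and $g_l=\langle l,G\rangle$ for $l\in\mathbb R^m$. We write $\operatorname{coneco}$ for the convex conic hull and $K^*=\{l:\langle l,z\rangle\ge0\ \forall z\in K\}$ for the dual cone. A *proper* cone is closed, convex, pointed and solid. Mappings in $C^k(C)$ are $C^k$ on a neighbourhood of $C$.

The least concave majorant of a function $v$ on $C$ is denoted by $\Gamma v$. If $v$ vanishes on $\operatorname{bd}C$, then $\Gamma v\ge0$. A nonnegative concave function on $C$ is either zero or bounded below by a positive multiple of $\operatorname{dist}(\cdot,\operatorname{bd}C)$.

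We first define $K_F$ without derivatives.

**Definition 2.1:**

- For $y\in C$, let $Q_F(y)=\{z:(y,z)\in\operatorname{conv}\operatorname{gr}F\}$.
- For $y\in\operatorname{int}C$, let $K_F(y)=\operatorname{cl}\operatorname{coneco}\,(Q_F(y)-F(y))$.
- $F$ is *scalar* if $F-\varphi z$ is affine for some $\varphi\colon C\to\mathbb R$ and some $z\in\mathbb R^m$.

Equalities and inclusions between cone-valued mappings are always meant on $\operatorname{int}C$. The set $Q_F(y)$ is compact and convex, with support function

$$\max_{z\in Q_F(y)}\langle l,z\rangle=\Gamma f_l(y). \tag{3}$$

**Lemma 2.1:** *Let $y\in\operatorname{int}C$.*

(i) *We have $-l\in K_F(y)^*$ if and only if $\Gamma f_l(y)=f_l(y)$.*

(ii) *If $F$ is differentiable at $y$, then (2) holds.*

(iii) *If $n=1$, then $F$ is $K$-convex if and only if $K_F\subset K$.*

**Proof:** Statement (i) follows from (3). The equality in (i) means that some affine majorant of $f_l$ touches it at $y$. In case (ii), this majorant must be the tangent, so both sides of (2) have the same dual cone. For (iii), condition (1) is void at the endpoints. At an interior point $y$ it says that, for $-l\in K(y)^*$, no chord of $f_l$ passes above $f_l(y)$. For $n=1$ this means $\Gamma f_l(y)=f_l(y)$. ■

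Let $H=W_0^{1,2}(0,1)$, with inner product $(u,v)_H=\int_0^1u'v'$. For a closed set $A\subset[0,1]$, the components of $(0,1)\setminus A$ are called its *gaps*. For $v\in H$, let $P_Av$ be the continuous function that equals $v$ on $A\cup\{0,1\}$ and is affine on each gap. For concave $u\in H$, let $\mu_u$ be the nonnegative measure $-u''$ on $(0,1)$. The following facts are standard; (iii) is known from isotonic regression [11].

**Lemma 2.2:**

(i) *$P_A$ is the orthogonal projection of $H$ onto the functions that are affine on the gaps of $A$. Its kernel consists of the functions vanishing on $A$.*

(ii) *If $u,v\in H$, $u$ is concave and $v\ge0$, then $(u,v)_H=\int v\,d\mu_u\ge0$.*

(iii) *For $v\in H$ we have $\Gamma v=P_Av$ with $A=\{\Gamma v=v\}$. Moreover, $\Gamma\colon H\to H$ is nonexpansive.*

**Proof:** The operator $P_A$ replaces $v'$ by its mean on each gap, which gives (i). For (ii), integrate by parts with the compactly supported function $\max\{v-\varepsilon,0\}$ and let $\varepsilon\to0$. The formula in (iii) holds because $\Gamma v$ is affine on the gaps of $A$. By (i), $(\Gamma v,\Gamma v-v)_H=0$, and by (ii), $(u,\Gamma v-v)_H\ge0$ for all concave $u\in H$. Hence $\Gamma$ is the metric projection onto the closed convex cone of concave functions. ■

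## 3. Rigidity on an interval

In this section $C=[0,1]$. By subtracting affine mappings, we may make $F$ and $G$ vanish at both endpoints. For the next two lemmas we suppose that:

- $m=2$ and the components of $F$ and $G$ belong to $H$;
- $K_G\subset K_F$.

For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, put $l(\theta)=(\cos\theta,\sin\theta)$ and

$$h_\theta=\Gamma f_{l(\theta)},\qquad k_\theta=\Gamma g_{l(\theta)},\qquad s_\theta=h_\theta+k_\theta .$$

Dots denote derivatives in $\theta$, and primes derivatives in $y$. By Lemma 2.2(iii), $h$ and $k$ are Lipschitz curves in the Hilbert space $H$. Therefore both are differentiable at almost every $\theta$. Such a $\theta$ is called *regular*.

For $0<\varepsilon<\pi/2$ and bounded measurable curves $a,b\colon\mathbb T\to H$, define

$$\Delta_\varepsilon b_\theta=\frac{b_{\theta+\varepsilon}+b_{\theta-\varepsilon}-2\cos\varepsilon\; b_\theta}{\varepsilon^2},\qquad B_\varepsilon(a,b)=\int_{\mathbb T}(a_\theta,\Delta_\varepsilon b_\theta)_H\,d\theta .$$

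The bilinear form $B_\varepsilon$ is symmetric. Since $l(\theta+\varepsilon)+l(\theta-\varepsilon)=2\cos\varepsilon\; l(\theta)$, formula (3) gives $\Delta_\varepsilon h_\theta\ge0$ and $\Delta_\varepsilon k_\theta\ge0$.

**Lemma 3.1:** *We have $B_\varepsilon(s,s)\to0$ as $\varepsilon\to0$.*

**Proof:** It suffices to show that $B_\varepsilon(h,k)\to0$, because the same argument applies to the pairs $(F,F)$ and $(G,G)$. Let $A_\theta=\{h_\theta=f_{l(\theta)}\}$ and $d_\theta=k_\theta-g_{l(\theta)}\ge0$. By Lemma 2.1(i), $d_\theta$ vanishes on $A_\theta$, so $(h_\theta,d_\theta)_H=0$ for every $\theta$. Since $\Delta_\varepsilon k=\Delta_\varepsilon d$, dominated convergence yields

$$B_\varepsilon(h,k)=-\int_{\mathbb T}\Big(\frac{h_{\theta+\varepsilon}-h_\theta}{\varepsilon},\frac{d_{\theta+\varepsilon}-d_\theta}{\varepsilon}\Big)_H d\theta\ \longrightarrow\ -\int_{\mathbb T}(\dot h_\theta,\dot d_\theta)_H\,d\theta .$$

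Let $\theta$ be regular. For $y\in A_\theta$, the function $\tau\mapsto d_\tau(y)$ is minimal at $\theta$. Thus $\dot d_\theta$ vanishes on $A_\theta$. On a compact interval disjoint from $A_\theta$ we have $h_\tau>f_{l(\tau)}$ for all $\tau$ near $\theta$, so these $h_\tau$ are affine there. Hence $\dot h_\theta$ is affine on the gaps of $A_\theta$. Lemma 2.2(i) gives $(\dot h_\theta,\dot d_\theta)_H=0$. ■

To extract pointwise information, we need some more notation. Let $U$ be the open set $\{\theta:h_\theta\ne0\}$. For $\theta\in U$, the function $h_\theta$ is positive on $(0,1)$.

If $\theta$ is regular, then $\langle l(\theta),\cdot\rangle$ has unique maximizers on $Q_F(y)$ and $Q_G(y)$. These are the values at $y$ of the continuous mappings

$$X_\theta=h_\theta\, l(\theta)+\dot h_\theta\,\dot l(\theta),\qquad Y_\theta=k_\theta\, l(\theta)+\dot k_\theta\,\dot l(\theta).$$

Call $y\in(0,1)$ *regular* if $F$ and $G$ are differentiable at $y$. Then every $h_\theta$ is differentiable at $y$. Indeed, this concave function is either affine near $y$ or touched there from below by $f_{l(\theta)}$. By the convergence of derivatives of concave functions [12, Theorem 24.5], $h_\theta'(y)$ is continuous in $\theta$. The same holds for $k$, and hence for

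$$W_\theta(y)=h_\theta(y)k_\theta'(y)-k_\theta(y)h_\theta'(y).$$

Finally, for fixed $y$ the nonnegative measures $\Delta_\varepsilon s_\theta(y)\,d\theta$ converge as distributions, and therefore weakly, to the measure $\nu_y=(\partial_\theta^2+1)s_\theta(y)$ on $\mathbb T$.

**Lemma 3.2:**

(i) *For almost every regular $\theta\in U$, we have $\det(X_\theta,Y_\theta)=0$ on $\operatorname{supp}\mu_{s_\theta}$.*

(ii) *For almost every regular $y$, we have $W_\theta(y)=0$ for all $\theta\in\operatorname{supp}\nu_y$.*

**Proof:** Write $s=\Phi+\Psi$, where

$$\Phi=\sqrt{h^2+k^2},\qquad \Psi=h+k-\sqrt{h^2+k^2}.$$

The triangle inequality and $\Delta_\varepsilon h,\Delta_\varepsilon k\ge0$ give $\Delta_\varepsilon\Phi\ge0$. The function $(a,b)\mapsto a+b-\sqrt{a^2+b^2}$ is concave and nondecreasing in each variable, so every $\Psi_\theta$ is concave. By symmetry,

$$B_\varepsilon(s,s)=B_\varepsilon(s,\Phi)+B_\varepsilon(\Psi,s).$$

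Both summands are nonnegative by Lemma 2.2(ii). By Lemma 3.1, both tend to zero.

(i) Along some sequence $\varepsilon\to0$, we have $\int\Delta_\varepsilon\Phi_\theta\,d\mu_{s_\theta}\to0$ for almost every $\theta$. Fix such a regular $\theta\in U$. We claim that, for $y\in(0,1)$,

$$\liminf_{\varepsilon\to0}\Delta_\varepsilon\Phi_\theta(y)\ge\frac{\det(X_\theta(y),Y_\theta(y))^2}{\Phi_\theta(y)^3}. \tag{4}$$

If $k_\theta(y)=0$, then $\dot k_\theta(y)=0$ because $k\ge0$. Thus $Y_\theta(y)=0$ and (4) holds. Otherwise, put

$$\phi(\tau)=\big(\langle l(\tau),X_\theta(y)\rangle^2+\langle l(\tau),Y_\theta(y)\rangle^2\big)^{1/2}.$$

Both inner products are positive for $\tau$ near $\theta$. By (3), $\Phi_\tau(y)\ge\phi(\tau)$ for these $\tau$, with equality at $\theta$. So the left side of (4) is at least $\ddot\phi(\theta)+\phi(\theta)$, which equals the right side. Now Fatou's lemma and the continuity of $X_\theta,Y_\theta$ give (i).

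(ii) Let $L>0$ be an upper bound for $\Phi$. For $\theta\in U$ we have, almost everywhere in $y$,

$$-\Psi_\theta''=-\Big(1-\frac{h_\theta}{\Phi_\theta}\Big)h_\theta''-\Big(1-\frac{k_\theta}{\Phi_\theta}\Big)k_\theta''+\frac{W_\theta^2}{\Phi_\theta^3}\ge\frac{W_\theta^2}{L^3}.$$

For $\theta\notin U$ we have $W_\theta=0$. Hence $\mu_{\Psi_\theta}\ge L^{-3}W_\theta^2\,dy$ for all $\theta$, and

$$L^3B_\varepsilon(\Psi,s)\ge\int_0^1\!\!\int_{\mathbb T}W_\theta(y)^2\,\Delta_\varepsilon s_\theta(y)\,d\theta\,dy .$$

For regular $y$, the inner integral tends to $\int W_\theta(y)^2\,d\nu_y(\theta)$. By Fatou's lemma, this limit is zero for almost every $y$. Continuity in $\theta$ gives (ii). ■

We can now prove the main result.

**Theorem 3.1:** *Let $F,G\in W^{1,2}([0,1],\mathbb R^m)$ vanish at $0$ and $1$. Suppose that $F$ is not scalar and that $G$ is $K_F$-convex. Then there is $c\ge0$ such that*

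$$Q_G(y)=c\,Q_F(y)\quad\text{for all }y\in[0,1].$$

*Moreover, $G(y)=cF(y)$ at every $y$ for which $K_F(y)$ is pointed.*

**Proof:** By Lemma 2.1(iii), $K_G\subset K_F$. In the first two steps, let $m=2$.

*Step 1: for $\theta$ as in Lemma 3.2(i), $\det(X_\theta,Y_\theta)$ vanishes on all of $(0,1)$.*

Write $X=X_\theta$ and $Y=Y_\theta$, and let $(a,b)$ be a component of $(0,1)\setminus\operatorname{supp}\mu_{s_\theta}$. Then $h_\theta$ and $k_\theta$ are affine on $[a,b]$. For $y=(1-t)a+tb$, the point $(1-t)X(a)+tX(b)$ therefore maximizes $\langle l(\theta),\cdot\rangle$ on $Q_F(y)$, so it equals $X(y)$. Thus $X$, and likewise $Y$, is affine on $[a,b]$.

There are numbers $c_a,c_b$ with $Y(a)=c_aX(a)$ and $Y(b)=c_bX(b)$. At an interior point this follows from Lemma 3.2(i) and $X\ne0$; at $0$ and $1$ both vectors vanish. Consequently,

$$\det(X(y),Y(y))=t(1-t)(c_b-c_a)\det(X(a),X(b)).$$

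Suppose that $c_a\ne c_b$ and that $X(a),X(b)$ are linearly independent. In particular, $0<a<b<1$. Choose $y\in(a,b)$ as in Lemma 3.2(ii), and consider

$$\eta(\tau)=s_\tau(y)-\langle l(\tau),X(y)+Y(y)\rangle\ge0 .$$

Since $\eta(\theta)=0<\eta(\theta+\pi)$, the zero set of $\eta$ has a boundary point $\tau$. This point belongs to $\operatorname{supp}\nu_y$. Otherwise $\eta$ would be a nonnegative solution of $\ddot\eta+\eta=0$ near $\tau$ with $\eta(\tau)=0$, and would vanish near $\tau$.

On $[a,b]$, the concave functions $h_\tau$ and $k_\tau$ dominate the affine functions $\langle l(\tau),X\rangle$ and $\langle l(\tau),Y\rangle$. As $\eta(\tau)=0$, equality holds at the interior point $y$, and hence throughout $[a,b]$. Therefore

$$0=W_\tau(y)=\frac{(c_b-c_a)\,h_\tau(a)\,h_\tau(b)}{b-a}.$$

So $h_\tau$ vanishes at a point of $(0,1)$, and thus identically. Then $l(\tau)$ is orthogonal to both $X(a)$ and $X(b)$, a contradiction.

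*Step 2: $k=ch$ for a constant $c\ge0$.*

The complement of $U$ corresponds to the closed convex cone $N=\{l:f_l\le0\}$. This cone is pointed because $F$ is not scalar. Hence $U$ is nonempty and connected. By Step 1,

$$h_\theta\dot k_\theta-k_\theta\dot h_\theta=\det(X_\theta,Y_\theta)=0$$

for almost every $\theta\in U$. It follows that $k_\theta(y)=c(y)h_\theta(y)$ on $U\times(0,1)$, with a locally Lipschitz function $c\ge0$. For regular $y$ and $\theta\in U$, this gives $W_\theta(y)=c'(y)h_\theta(y)^2$.

We claim that $\operatorname{supp}\nu_y$ meets $U$. Otherwise, the inequalities $0\le(\partial_\theta^2+1)h_\theta(y)\le\nu_y$ imply $h_\theta(y)=\langle l(\theta),z\rangle$ on $U$ for some $z$. Since $h_\theta=0$ off $U$, the set $Q_F(y)$ would lie in the segment $[0,z]$. But $Q_F(y)$ contains a positive multiple of each $F(x)$, $0<x<1$, as one sees by combining $x$ with an endpoint. So $F$ would be scalar.

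Lemma 3.2(ii) now shows that $c'=0$ almost everywhere, so $c$ is constant. By continuity, $\Gamma g_l=0$ on the boundary rays of $N$. By sublinearity in $l$, this holds on all of $N$. Hence $k=ch$ everywhere.

*Step 3: arbitrary $m$.*

Fix $l^1$ with $\Gamma f_{l^1}\ne0$. If $f_l$ is not a multiple of $f_{l^1}$, then by Lemma 2.1(i) the planar case applies to $(f_{l^1},f_l)$ and $(g_{l^1},g_l)$. It gives $\Gamma g_l=c\,\Gamma f_l$, where $c$ is determined by $\Gamma g_{l^1}=c\,\Gamma f_{l^1}$. The excluded vectors $l$ form a proper subspace, so the identity extends to all $l$ by continuity. By (3), $Q_G=cQ_F$.

Finally, for $l\in-K_F(y)^*$ we obtain

$$g_l(y)=\Gamma g_l(y)=c\,\Gamma f_l(y)=cf_l(y).$$

If $K_F(y)$ is pointed, these vectors $l$ span $\mathbb R^m$. ■

**Corollary 3.1:** *Let $F\in W^{1,2}([0,1],\mathbb R^m)$ be non-scalar, and let $K_F(y)$ be pointed for all $y\in(0,1)$.*

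(i) *The $K_F$-convex mappings in $W^{1,2}$ are exactly the mappings $cF+A$ with $c\ge0$ and $A$ affine.*

(ii) *If $K\subset K_F$ and $K(y)\ne K_F(y)$ for even one $y\in(0,1)$, then every $K$-convex mapping in $W^{1,2}$ is affine.*

**Proof:** Statement (i) follows from Theorem 3.1. For (ii), note that $c>0$ implies $K_{cF+A}=K_F$. ■

The pointedness assumption holds whenever $F$ is $K$-convex for some proper cone-valued mapping $K$. No fixed cone containing all $K_F(y)$ is required. The integrability assumption is sharp.

**Example 3.1:** Let $1\le r<2$, and choose $a\in(0,1/2)$ with $r(1-a)<1$. Identify $\mathbb R^2$ with $\mathbb C$, let $\zeta=a+i\delta$ with $\delta>0$, and put

$$F^\zeta(t)=-t^\zeta(1-t)^{1-\zeta},\qquad b_\zeta(\xi)=1-\zeta+\zeta\xi-\xi^\zeta .$$

With $x=t/(1-t)$ and $x_0=t_0/(1-t_0)$, we have $\widehat{F^\zeta}(t,t_0)=(1-t)\,x_0^\zeta\, b_\zeta(x/x_0)$. Hence

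$$K_{F^\zeta}(t_0)=x_0^{i\delta}L_\zeta,\qquad L_\zeta=\operatorname{cl}\operatorname{coneco}b_\zeta((0,\infty)).$$

The same formulas hold for $1-\bar\zeta=1-a+i\delta$. Since $b_{1-\zeta}(\xi)=\xi\, b_\zeta(1/\xi)$, the cone $L_{1-\bar\zeta}$ is the mirror image of $L_\zeta$. A planar convex cone is a rotation of its mirror image, so $L_\zeta=e^{i\gamma}L_{1-\bar\zeta}$ for some $\gamma$.

Thus $F=F^\zeta$ and $G=e^{i\gamma}F^{1-\bar\zeta}$ satisfy $K_F=K_G$. Both are non-scalar, belong to $W^{1,r}$ and vanish at the endpoints, but $|G|/|F|$ is not constant.

The cones are pointed for small $\delta$. Indeed,

$$b_\zeta(\xi)=\zeta(1-\zeta)\int_1^\xi(\xi-t)\,t^{a-2}e^{i\delta\log t}\,dt .$$

The mean of $|\log t|$ for the weight $|\xi-t|\,t^{a-2}$ between $1$ and $\xi$ has finite limits as $\xi\to0,1,\infty$, so it is bounded. For small $\delta$, the mean of $e^{i\delta\log t}$ is therefore within $1/2$ of $1$ for all $\xi\ne1$.

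## 4. Uniqueness in several variables

For $n\ge2$, Corollary 3.1 fails on every $C$. All mappings $(\varphi(x_1),\psi(x_2,\dots,x_n))$ with differentiable strictly convex $\varphi,\psi$ have $K_F\equiv\mathbb R^2_+$. On an interval, however, we could assume zero boundary values at no cost. We now impose them as a hypothesis. In this section we suppose that:

- $F$ and $G$ are Lipschitz continuous and vanish on $\operatorname{bd}C$, and $F\ne0$;
- $K_G\subset K_F\subset\mathcal K$ for a fixed proper cone $\mathcal K$, and $w\in\operatorname{int}\mathcal K^*$.

The inclusion in $\mathcal K$ is condition (10) of [3]. By Lemma 2.1(i), the functions $u=-f_w$ and $v=-g_w$ are concave, and hence nonnegative. Given $e\in\mathbb R^m$, choose $M>1$ with $(M-1)w\pm e\in\mathcal K^*$. Then $(M-1)u\pm f_e$ and $(M-1)v\pm g_e$ are also concave and nonnegative. In particular,

$$|f_e|\le(M-1)u. \tag{5}$$

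As $e$ is arbitrary and $F\ne0$, we have $u>0$ on $\operatorname{int}C$. Define

$$\lambda^*=\sup_{\operatorname{int}C}\frac{f_e}{u},\qquad h_\lambda=\Gamma(f_e-\lambda u),\qquad A_\lambda=\{y\in\operatorname{int}C:-(e+\lambda w)\in K_F(y)^*\}.$$

Thus $A_\lambda$ is the set of interior points where $h_\lambda=f_e-\lambda u$. These sets decrease as $\lambda$ increases. Since $h_\lambda\ge0$, we have $f_e/u\ge\lambda$ on $A_\lambda$. For $\lambda<\lambda^*$, the set $A_\lambda$ contains the maximizers of $f_e-\lambda u$. Hence $\lambda^*=\sup\{\lambda:A_\lambda\ne\emptyset\}$, so both $A_\lambda$ and $\lambda^*$ depend on $F$ only through $K_F$.

We begin with a comparison principle.

**Lemma 4.1:** *Let $\rho\colon[-M,\lambda^*]\to[0,\infty)$ be continuous, with a right derivative $\rho'$ that satisfies*

$$\rho'(\lambda)h_\lambda(y)\ge\rho(\lambda)u(y)-v(y)\qquad(-M\le\lambda<\lambda^*,\ y\in A_\lambda). \tag{6}$$

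*Then $g_e+Mv\ge\rho(-M)(f_e+Mu)$ on $C$.*

**Proof:** Let $k_\lambda=\Gamma(g_e-\lambda v)\ge0$. For $\varepsilon>0$, define on $[-M,\lambda^*]\times C$ the function

$$Z(\lambda,y)=\rho(\lambda)(f_e-\lambda u)(y)-k_{\lambda-\varepsilon}(y)+\varepsilon(\lambda-\lambda^*).$$

Suppose that $\sup Z>0$. The function $Z$ is continuous for $y\in\operatorname{int}C$. It is bounded above by its first term, which is continuous, vanishes on $\operatorname{bd}C$, and is nonpositive for $\lambda=\lambda^*$. So the supremum is attained at some $(\lambda,y)$ with $\lambda<\lambda^*$, $y\in\operatorname{int}C$ and $\rho(\lambda)>0$.

Up to an additive constant, $k_{\lambda-\varepsilon}/\rho(\lambda)$ is then a concave majorant of $f_e-\lambda u$ that touches it at $y$. Hence $y\in A_\lambda$. Since $K_G\subset K_F$, it follows that $k_\tau(y)=g_e(y)-\tau v(y)$ for all $\tau\le\lambda$. The right derivative of $Z(\cdot,y)$ at $\lambda$ is therefore

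$$\rho'(\lambda)h_\lambda(y)-\rho(\lambda)u(y)+v(y)+\varepsilon>0,$$

which contradicts maximality. Thus $Z(-M,\cdot)\le0$. Since $k_{-M-\varepsilon}=g_e+(M+\varepsilon)v$, letting $\varepsilon\to0$ proves the claim. ■

**Lemma 4.2:** *For every $\lambda_1<\lambda^*$, we have $\inf_{A_{\lambda_1}}v/u=\inf_{\operatorname{int}C}v/u$.*

**Proof:** We may assume $\lambda_1>-M$. Denote the two infima by $c_1$ and $c$, and suppose that $c_1>c$. Since $h_{\lambda_1}\ne0$ and $u$ is Lipschitz continuous, there is $N>0$ with $u\le Nh_{\lambda_1}$. Then $u\le Nh_\lambda$ for all $\lambda\le\lambda_1$. Put

$$\rho(\lambda)=c+(c_1-c)\min\{1,\exp(N(\lambda-\lambda_1))\}.$$

For $\lambda<\lambda_1$, we have $\rho'h_\lambda\ge(\rho-c)u\ge\rho u-v$. For $\lambda\ge\lambda_1$, condition (6) holds because $v\ge c_1u$ on $A_\lambda$. Apply Lemma 4.1 once with $e$ and $\rho$, and once with $-e$ and the constant function $c$. With $\eta=\rho(-M)-c>0$, this gives

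$$g_e+Mv\ge(c+\eta)(f_e+Mu),\qquad -g_e+Mv\ge c(-f_e+Mu).$$

Adding these and using (5), we obtain $2Mv\ge(2Mc+\eta)u$. This contradicts the definition of $c$. ■

**Definition 4.1:** A point $y^*\in C$ is a *peak* of $F$ if, for some $e\in\mathbb R^m$, every maximizing sequence of $f_e/u$ in $\operatorname{int}C$ converges to $y^*$.

For $C^1$ mappings, this means that a continuous function on $C$ has a unique maximizer. Indeed, let $u,\varphi\in C^1(C)$, with $\varphi=0$ on $\operatorname{bd}C$, and fix $o\in\operatorname{int}C$. The mean value theorem along rays from $o$ gives

$$\lim_{y\to\bar y}\frac{\varphi(y)}{u(y)}=\frac{D\varphi(\bar y)(o-\bar y)}{Du(\bar y)(o-\bar y)},\qquad \bar y\in\operatorname{bd}C. \tag{7}$$

By concavity, the denominator is at least $u(o)>0$.

**Theorem 4.1:** *Let $F\ne0$ and $G$ be Lipschitz mappings that vanish on $\operatorname{bd}C$, with $K_G=K_F\subset\mathcal K$ for a proper cone $\mathcal K$. Suppose that $F$ has a peak $y^*$, and that either $y^*\in\operatorname{int}C$ or $F,G\in C^1(C)$. Then $G=cF$ for some $c>0$.*

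**Proof:** Since $K_G=K_F$, we have $G\ne0$, so the roles of $F$ and $G$ can be exchanged. By continuity or by (7), $v/u$ has a limit $c\in(0,\infty)$ at $y^*$. Take $e$ from Definition 4.1. The nonempty sets $A_\lambda$ shrink to $y^*$ as $\lambda\uparrow\lambda^*$, so Lemma 4.2 gives $\inf v/u=c$. The sets $A_\lambda$ and the number $\lambda^*$ are the same for $G$. Hence Lemma 4.2 also gives $\inf u/v=1/c$, and $v=cu$.

Now let $e$ be arbitrary. Lemma 4.1 with $\rho\equiv c$ yields $g_e\ge cf_e$. Replacing $e$ by $-e$ gives equality. ■

Peaks are typical in the setting of [3, Theorem 4.1]. Fix $m\ge2$ and a unit vector $w$. Let $\mathcal F$ be the set of all $F\in C^2(C)$ that vanish on $\operatorname{bd}C$ and satisfy $D^2f_w\succ0$ on $C$, with the $C^2$ topology. This set is nonempty if, for instance, $C$ is a ball.

**Corollary 4.1:** *Every $F$ in a dense $G_\delta$ subset of $\mathcal F$ has the following property: if $G\in C^1(C)$ vanishes on $\operatorname{bd}C$ and $K_G=K_F$, then $G$ is a positive multiple of $F$.*

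**Proof:** Let $F\in\mathcal F$. By compactness, all vectors $D^2F(y)[\xi,\xi]$ lie in $\mathcal K=\{z:\|z\|\le L\langle w,z\rangle\}$ for some $L>1$. Taylor's formula gives $K_F\subset\mathcal K$, and we have $w\in\operatorname{int}\mathcal K^*$.

Fix a unit vector $e\perp w$, and let $\phi_F$ be the continuous extension of $f_e/u$ to $C$ provided by (7). Since $u$ dominates a multiple of $\operatorname{dist}(\cdot,\operatorname{bd}C)$, the function $\phi_F$ depends continuously on $F$ in the uniform norm. Hence, for each $j$, the mappings with $\operatorname{diam}\operatorname{argmax}\phi_F<1/j$ form an open set. Theorem 4.1 applies on the intersection of these sets.

This intersection is dense. If $y^*$ maximizes $\phi_F$, then $F-\varepsilon u\|\cdot-y^*\|^2e$ belongs to $\mathcal F$ and has the quotient $\phi_F-\varepsilon\|\cdot-y^*\|^2$, whose only maximizer is $y^*$. ■

## 5. The case of planar cones

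We now ask which cone fields occur. Let $C=[0,1]$, let $p<q$ be continuous functions on $[0,1]$, and put

$$K(t)=\operatorname{coneco}\{(1,p(t)),(1,q(t))\}.$$

Every non-scalar $F=(F_1,F_2)\in C^2(C)$ with $F_1''>0$ has cones of this form, because $\widehat F_2/\widehat F_1$ extends continuously to $C\times C$. This covers the non-scalar mappings of [3, Section 5].

Write $P_\lambda=P_{\{p\ge\lambda\}}$ and $R_\lambda=P_{\{q\le\lambda\}}$. For $f\in H$, define

$$\mathcal E(f)=\int_{\mathbb R}\big(\|f\|_H^2-\|P_\lambda f\|_H^2-\|R_\lambda f\|_H^2\big)\,d\lambda,\qquad \sigma(p,q)=\inf_{\|f\|_H=1}\mathcal E(f).$$

Fix $M>\max\{\|p\|_\infty,\|q\|_\infty\}$. The integrand vanishes for $|\lambda|\ge M$. We use the self-adjoint operators

$$T_-=\int_{-M}^MP_\lambda\,d\lambda-MI,\qquad T_+=MI-\int_{-M}^MR_\lambda\,d\lambda,\qquad S=\int_{-M}^M(P_\lambda+R_\lambda)\,d\lambda,$$

defined by strong integrals. Then $S$ is positive semidefinite, $T_+-T_-=2MI-S$, and $\sigma=2M-\|S\|$.

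If $f\in H$ is convex, then $P_Af$ is convex and $P_Af\ge f$. In particular, $S$ preserves convexity. The substitution $(F_2,p,q)\mapsto(-F_2,-q,-p)$ turns statements about $p$ and $T_-$ into statements about $q$ and $T_+$.

**Lemma 5.1:**

(i) *If $F\in H\times H$ is $K$-convex, then $F_1$ is convex and $T_+F_1\le F_2\le T_-F_1$. Both inequalities are equalities if $K_F=K$.*

(ii) *If $f\in H$ and $(T_+-T_-)f$ are convex, then $F=(f,T_-f)$ is $K$-convex. If $f$ is strictly convex and $T_+f=T_-f$, then $K_F=K$.*

**Proof:** The cone $K(t)^*$ is generated by $(-p(t),1)$ and $(q(t),-1)$. It contains $(1,0)$, and it contains $(-\lambda,1)$ exactly when $\lambda\le p(t)$.

(i) By Lemma 2.1, $F_1$ is convex, and $F_2-\lambda F_1$ agrees with its greatest convex minorant on $\{p\ge\lambda\}$. Hence $D_\lambda=P_\lambda(F_2-\lambda F_1)$ is convex. For $\lambda<\tau$, this gives

$$D_\lambda\le P_\tau D_\lambda=D_\tau+(\tau-\lambda)P_\tau F_1 .$$

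We have $D_{-M}=F_2+MF_1$ and $D_M=0$, and $P_\tau F_1(t)$ is monotone in $\tau$. Summing over ever finer partitions of $[-M,M]$, we obtain $F_2\le T_-F_1$.

If $K_F=K$, then $D_\tau$ is the greatest convex minorant of $F_2-\tau F_1$. Therefore

$$D_\tau\le P_\lambda(F_2-\tau F_1)=D_\lambda-(\tau-\lambda)P_\lambda F_1,$$

and summation gives the reverse inequality. The statements for $T_+$ follow by symmetry.

(ii) For $|\lambda|<M$, we have

$$T_-f-\lambda f=\int_\lambda^MP_\tau f\,d\tau+\int_{-M}^\lambda(P_\tau f-f)\,d\tau. \tag{8}$$

The first term is convex, and it is affine on the gaps of $\{p\ge\lambda\}$. The second is nonnegative and vanishes on $\{p\ge\lambda\}$. Thus the first term is the greatest convex minorant of the left side, and $(-p(t),1)\in K_F(t)^*$. By symmetry, $q(t)f-T_+f$ has an affine minorant touching it at $t$. Adding the convex function $(T_+-T_-)f$ shows that $(q(t),-1)\in K_F(t)^*$. Hence $K_F\subset K$.

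If $f$ is strictly convex, $t\in(0,1)$ and $\lambda>p(t)$, then the second term in (8) is positive at $t$. So $(-\lambda,1)\notin K_F(t)^*$ for all such $\lambda$, which forces $(1,p(t))\in K_F(t)$. If also $T_+f=T_-f$, symmetry gives $(1,q(t))\in K_F(t)$. ■

**Lemma 5.2:** *If $\sigma\le0$, there is a convex $f\in H\setminus\{0\}$ with $Sf=\|S\|f$.*

**Proof:** We first show that

$$(Sf,f)_H=\int_0^1(2M+p-q)\,f'^2\,dt+(Vf,f)_H \tag{9}$$

with a compact self-adjoint operator $V$. In terms of $f'\in L^2$, the operator $P_A$ is multiplication by the indicator of $A$ plus the orthogonal projection onto the span of the indicators of its gaps. If $p$ and $q$ are piecewise linear, the number of gaps is bounded in $\lambda$. The integral of the latter projections then has finite trace, which proves (9) in this case.

If $\|p-\tilde p\|_\infty\le\eta$, then $\{p\ge\lambda\}\subset\{\tilde p\ge\lambda-\eta\}$, and likewise with $p$ and $\tilde p$ exchanged. So replacing $p$ by $\tilde p$ changes $S$ by at most $\eta$ in norm. The same holds for $q$, and (9) follows by approximation.

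By Weyl's theorem, compact perturbations preserve the essential spectrum [10, Section XIII.4]. That of $S$ is therefore bounded above by $2M-\min(q-p)<2M\le\|S\|$. Hence $\|S\|$ is an eigenvalue, and $(S/\|S\|)^j$ converges strongly to the corresponding eigenprojection $\Pi\ne0$. In particular, $\Pi$ preserves convexity. Convex functions span a dense subspace of $H$, so $\Pi$ does not annihilate all of them. ■

**Theorem 5.1:** *Let $p<q$ be continuous on $[0,1]$. A nonaffine $K$-convex mapping of class $W^{1,2}$ exists if and only if $\sigma(p,q)\ge0$. If $\sigma(p,q)>0$, these mappings span a space of infinite dimension.*

**Proof:** Let $\sigma<0$, take $f$ from Lemma 5.2, and let $F\in H\times H$ be $K$-convex. By Lemma 5.1(i), the concave function $u=-F_1$ satisfies $(2MI-S)u\ge0$. Lemma 2.2(ii) yields

$$0\le(-f,(2MI-S)u)_H=\sigma\int u\,d\mu_{-f}.$$

Thus $u$ vanishes at an interior point. Hence $F_1=0$, and $F_2=0$ by Lemma 5.1(i).

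If $\sigma=0$, combine Lemmas 5.2 and 5.1(ii). If $\sigma>0$, take any convex $f_0\in H$. The series $f=\sum_{j\ge0}(2M)^{-j-1}S^jf_0$ converges to a convex function with $(T_+-T_-)f=f_0$. By Lemma 5.1(ii), $(f,T_-f)$ is $K$-convex. It depends linearly and injectively on $f_0$. ■

To describe the fields $K_F$, one more obstruction has to be excluded. A nonempty open interval $(a,b)\subsetneq(0,1)$ is called a *pocket* of $K$ if $K(x)\subset K(t)$ for all $t\in(a,b)$ and all $x\in\{a,b\}\cap(0,1)$.

**Theorem 5.2:** *Let $p<q$ be continuous on $[0,1]$. The following are equivalent.*

(i) *$K=K_F$ for some $F\in W^{1,2}([0,1],\mathbb R^2)$ with $F_1$ strictly convex.*

(ii) *$\sigma(p,q)=0$ and $K$ has no pocket.*

*In this case, $F$ is unique up to a positive factor and an affine summand. One can take $F=(f,T_-f)$, where $f\ne0$ is convex and $\mathcal E(f)=0$.*

**Proof:** Assume (i), with $F\in H\times H$. Theorem 5.1 gives $\sigma\ge0$, and Lemma 5.1(i) gives $\mathcal E(F_1)=0$. So $\sigma=0$.

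Suppose that $(a,b)$ is a pocket, say with $a>0$. If $b<1$, continuity gives $K(a)=K(b)$. For $\lambda>p(a)$, the set $\{p\ge\lambda\}$ misses $(a,b)$, so the greatest convex minorant of $F_2-\lambda F_1$ is affine on $[a,b]$. Passing to the limit, this also holds for $\lambda=p(a)$. For this value, both $a$ and $b$ are contact points. Hence $F_2-p(a)F_1$ lies on or above its chord over $[a,b]$. By symmetry, so does $q(a)F_1-F_2$. Their sum is a positive multiple of $F_1$, which contradicts strict convexity.

Assume (ii), and take $f$ from Lemma 5.2, so that $Sf=2Mf$. By Lemma 5.1(ii), it suffices to show that $f$ is strictly convex. Otherwise, let $[a,b]$ be a maximal nondegenerate interval on which $f$ is affine. It differs from $[0,1]$ because $f\ne0$. In

$$2Mf=\int_{-M}^M(P_\lambda f+R_\lambda f)\,d\lambda$$

all the functions are convex. So $P_\lambda f$ is affine on $[a,b]$ for almost every $\lambda$.

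Fix $t\in(a,b)$ and such a $\lambda\le p(t)$. Since $P_\lambda f\ge f$ with equality at $t$, we have $P_\lambda f=f$ on $[a,b]$. If $a>0$ and $p(a)<\lambda$, then $a$ lies in a gap of $\{p\ge\lambda\}$. The equality $P_\lambda f(a)=f(a)$ would make $f$ affine on that gap, contrary to maximality. Letting $\lambda\uparrow p(t)$, we conclude that $p(a)\ge p(t)$ whenever $a>0$. The same argument applies to $b$ and, with reversed inequalities, to $q$. Thus $(a,b)$ is a pocket, a contradiction.

Uniqueness follows from Corollary 3.1. ■

One edge of the cones can therefore be prescribed almost at will.

**Corollary 5.1:** *Let $p$ be continuous on $[0,1]$ and not constant on any nondegenerate interval. Then there is exactly one $c>0$ for which the field with slopes $p$ and $q=p+c$ satisfies Theorem 5.2(i).*

**Proof:** There are no pockets, since $p$ would be constant on them. The definition of $\sigma$ also makes sense for $q=p$, and $\sigma(p,p+c)=\sigma(p,p)+c$. It remains to show that $\sigma(p,p)<0$.

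Let $q=p$ and $f(t)=\min\{t,1-t\}$. For every $\lambda$, one of $P_\lambda f$ and $R_\lambda f$ equals $f$. For $\min p<\lambda<\max p$, the other is nonzero. Hence $\mathcal E(f)<0$. ■

**Example 5.1:** Let $p$ and $q$ be increasing. Using $\|P_{[t,1]}f\|_H^2=f(t)^2/t+\int_t^1f'^2$ and its mirror image, we obtain

$$\mathcal E(f)=\int_0^1(q-p)f'^2\,dt-\int_0^1\frac{f^2}{t}\,dp-\int_0^1\frac{f^2}{1-t}\,dq .$$

Recovering $F$ from its cones is then a Sturm–Liouville problem. For $F(t)=(t^2,t^3)$ we have $p=2t$ and $q=2t+1$. The identity $\sigma=0$ becomes the classical sharp inequality [13]

$$2\int_0^1\frac{f(t)^2}{t(1-t)}\,dt\le\int_0^1f'(t)^2\,dt,\qquad f\in H.$$

Its extremal $f=t^2-t$ gives $T_-f=t^3-t$, which returns $F$ up to an affine mapping.

## 6. Final remarks

The field $K_F$ was introduced as the smallest one that suits a given mapping. For non-scalar $W^{1,2}$ mappings on an interval with pointed cones, it is minimal in a much stronger sense. Within this regularity class it admits essentially one convex mapping, and shrinking a single cone leaves only the affine ones. A planar field as in Section 5 that is meant to serve infinitely many independent objectives must therefore be strictly larger than the minimal convexification of each non-scalar one.

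Two questions remain open. We do not know whether Theorem 4.1 holds for all non-scalar mappings without the assumption of a peak. We also have no description of the range of $F\mapsto K_F$ for $m\ge3$ or $n\ge2$.
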